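# Unbalanced Samples and the Consistency of Cross-validation Bayes Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-validation Bayes factor (CVBF) of Merchant, Hart and Choi tests equality of two densities by comparing pooled and separate kernel estimates on held-out data. Its authors argue that it is consistent when the two training sets have comparable sizes. We show that this condition is neither sufficient nor necessary. We keep their kernel and priors and consider smooth densities with power tails. All sizes grow as powers of one another, at most half of each sample is used for training, and the larger sample has at least as large a training set. With equal training sets and sufficiently unbalanced samples, there are distinct densities for which the CVBF tends to 0. With unequal training sets it can declare two different Cauchy densities equal, and it can reject a true null hypothesis with limiting probability 1/2. Matching consistency theorems show that the exponents at which these failures begin are exact. Splitting both samples in the same proportion gives consistency throughout this setting.

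## 1 Introduction

A Bayes factor is meant to be read as it stands, without calibration, so it matters exactly when it points to the true hypothesis. Cross-validation Bayes factors build their models from one part of the data and evaluate them on the rest. They were developed by Hart and Choi (2017) for goodness of fit and by Hart and Malloure (2019) for parametric models.

Merchant, Hart and Choi (2020), hereafter MHC, apply the idea to samples of sizes $m$ and $n$ from densities $f$ and $g$, with training sets of sizes $r$ and $s$. For a heavy-tailed kernel and smooth densities with power tails, they argue that the CVBF is consistent if $r/(r+s)$ has a limit in $(0,1)$. They place no restriction on $m/n$.

Our purpose is to find how far this result extends. The case of interest is $m$ much larger than $n$, as when a new sample is compared with a large reference sample. Under the alternative one expects that adding $Y$ observations to the $X$ training set will damage the estimate of $f$. But a kernel estimate is too spread out, and foreign observations can correct it. Each of the many $X$ validation points then gains a little from pooling, and their total gain can exceed the whole loss on the $Y$ validation points.

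For example, take Cauchy-type tails and $r=s=\lfloor n/4\rfloor$. If $m=n^\gamma$ with $\gamma>13/9$, there are densities $f\ne g$ that meet MHC's conditions and for which the CVBF tends to 0. If $1\le\gamma<13/9$, there are none. Thus MHC's consistency claim needs a further hypothesis. We find the corresponding thresholds under both hypotheses for the polynomially growing designs of Section 3, apart from the cases listed in Remark R2.

Several earlier results are related. Hall (1987) found the Kullback–Leibler rate of a kernel estimate under power tails, and our Lemma 3 is a rough Hellinger version of that result. Shao (1993) and Yang (2007) show how the splitting ratio governs selection consistency for a single sample. Here the decisive quantity is the mismatch between two splitting ratios. Jain, Montanari and Sasoglu (2024) show that data from a wrong distribution can improve an estimator by regularizing it. Our mechanism is closer to data sharpening (Choi and Hall, 1999), with the second sample doing the sharpening by accident. We know of no earlier work on these thresholds.

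Section 2 defines the CVBF, Section 3 gives the theorems, and Section 4 applies them to the choice of training set sizes. Section 5 is a discussion. Three lemmas are proved in the Appendix.

## 2 Methodology

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from $f$ and $g$. The first $r$ and $s$ observations form the training sets $X_T$ and $Y_T$. The rest form the validation sets $X_V$ and $Y_V$, of sizes $v=m-r$ and $w=n-s$. As in MHC, the kernel is Hall's,
$$K(z)=\frac{\exp\{-\frac12\log^2(1+|z|)\}}{\sqrt{8\pi e}\,\Phi(1)},\qquad K_h(z)=K(z/h)/h .$$
All its moments are finite, and we write $\sigma^2$ for its variance.

Let $\hat f_X$ and $\hat f_Y$ be the kernel density estimates (KDEs) from $X_T$ and $Y_T$ with bandwidth $h$. The pooled KDE is
$$\hat f_{XY}=(1-q)\hat f_X+q\hat f_Y,\qquad q=s/(r+s).$$
The three likelihoods are $L_X(h)=\prod_{X_V}\hat f_X$, $L_Y(h)=\prod_{Y_V}\hat f_Y$ and $L_0(h)=\prod_{X_V\cup Y_V}\hat f_{XY}$. With MHC's priors,
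$$CVBF=\frac{M(L_X)M(L_Y)}{M(L_0)},\qquad M(L)=\int_0^\infty L(h)\frac{2\hat\gamma}{\sqrt\pi h^2}e^{-\hat\gamma^2/h^2}\,dh,$$
where $\hat\gamma$ maximizes $L$. Consistency means that $CVBF$ tends in probability to 0 if $f=g$ and to $\infty$ otherwise.

## 3 Bayes consistency

### 3.1 Assumptions and results

Limits are taken as $m\to\infty$, and the following are assumed throughout.

- **B1.** We have $n\le m$, $s\le r\le m/2$ and $s\le n/2$. Each of $\log n$, $\log r$ and $\log s$, divided by $\log m$, has a positive limit.
- **B2.** The density $f$ is twice differentiable with $|f''|\le Cf$. For some $a_1,a_2>1$, $f(x)\asymp(1+x)^{-a_1}$ and $f(-x)\asymp(1+x)^{-a_2}$ on $x\ge0$. The same holds for $g$, possibly with other exponents.

Here $c$ and $C$ are positive constants that may vary, and $\asymp$ means equality up to such constants. We call a density *regular* if it also meets MHC's remaining conditions: its tails are asymptotic to multiples of $|x|^{-a_i}$, and its second derivative is almost everywhere continuous and $O(|x|^{-a_i-2})$ in the tails.

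Let $\tau=\min(a_1,a_2)$ be the tail index of $f$, and put
$$\kappa=1-1/\tau,\qquad b_k=k^{-\kappa/(4+\kappa)},\qquad b=b_r .$$
The optimal bandwidth for $k$ observations has order $b_k$. Note that $b_k^4=(kb_k)^{-\kappa}$ and $kb_k^4\ge k^{1/5}$.

We compare quantities by their exponents:

- $A\preceq B$ means $P(A\le m^\epsilon B)\to1$ for every $\epsilon>0$.
- $A\ll B$ means $P(A\le m^{-\epsilon}B)\to1$ for some $\epsilon>0$.
- $A\approx B$ means $A\preceq B\preceq A$, and $A=O_*(B)$ means $|A|\preceq B$.

For indexed families, the inequalities must hold simultaneously. By B1, any two products of powers of $m,n,r,s$ satisfy either $A\ll B$ or $A\succeq B$.

**Theorem 1 (null hypothesis).** *Assume B1, B2 and $f=g$, and put $\Gamma=(m/r)\sqrt s\,b^2$.*

*(a) If $sb^4\gg1$ or $\Gamma\ll nb_s^4$, then $-\log CVBF\approx mqb^4+nb_s^4$, so the CVBF is consistent.*

*(b) If $sb^4\ll1$, $\Gamma\gg nb_s^4$ and $|f'''|\le Cf$, then $|\log CVBF|\approx\Gamma$ and $P(CVBF>1)\to1/2$.*

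**Theorem 2 (alternative hypothesis).** *Assume B1 and B2.*

*(a) Let $f\ne g$. Then $P(\log CVBF\ge cn)\to1$ under any one of these conditions:*

- *(i) $n\gg mb^4$;*
- *(ii) $n\gg mqb^2$ and $g/f$ is bounded;*
- *(iii) $n\succeq mq$;*
- *(iv) $q\to0$ and $q\gg b$.*

*(b) Let $q\ll b^2$ and $n\ll mqb^2$. If $g/f$ is bounded, $|f'''|\le Cf$ and $\int gf''/f<0$, then $-\log CVBF\approx mqb^2$.*

*(c) Fix $\tau>1$. Suppose that $n\ll mb^4$, and that either $q$ is constant or $b^2\ll q\ll b$. Then there are fixed regular densities $f\ne g$, with all four tails of order $|x|^{-\tau}$, for which $-\log CVBF\approx mb^4$.*

In parts (b) and (c) of Theorem 2, the CVBF tends to 0 although the densities differ.

### 3.2 Marginals and bandwidths

With probability tending to 1, all observations lie in $[-m^C,m^C]$ and are at least $m^{-3}$ apart. The function $h\mapsto K_h(d)$ increases for $h\le d/3$ and decreases for $h\ge d$. Hence, after enlarging $C$, all three likelihoods peak in $[m^{-4},m^{C-1}]$. For $h\in[m^{-5},m^C]$, the logarithms of $f$, $g$ and the three KDEs are $O(\log^2m)$ at every observation.

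Define
$$\ell_X(h)=\sum_{X_V}\log\frac{\hat f_X}{f},\quad \ell_Y(h)=\sum_{Y_V}\log\frac{\hat f_Y}{g},\quad S_X(h)=\sum_{X_V}\log\frac{\hat f_{XY}}{f},\quad S_Y(h)=\sum_{Y_V}\log\frac{\hat f_{XY}}{g}.$$
In this range of bandwidths, $\ell_Y$ and $S_Y$ are $O_*(n)$. Let $\hat\alpha$, $\hat\beta$ and $\hat h$ maximize $\ell_X$, $\ell_Y$ and $S=S_X+S_Y$ over the grid $\mathcal H=\{e^{j/m}:j\in\mathbb Z\}\cap[m^{-5},m^C]$, which has $O(m\log m)$ points.

The first lemma removes the need for MHC's assumption about Laplace approximations.

**Lemma 1.** *With probability tending to 1, the three grid maxima are within 2 of the unrestricted maxima. Moreover,*
$$\log CVBF=\ell_X(\hat\alpha)+\ell_Y(\hat\beta)-S(\hat h)+O_*(1).\tag{1}$$

*Proof.* The function $hK_h(d)$ is nondecreasing in $h$, and each likelihood has at most $2m$ factors. So $L(h)\ge e^{-2}L(\hat\gamma)$ on $[\hat\gamma,\hat\gamma e^{1/m}]$. This interval contains a grid point and has prior mass at least $c/m$. Thus $cL(\hat\gamma)/m\le M(L)\le L(\hat\gamma)$. The normalizations by $f$ and $g$ cancel in (1). ∎

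Put $\Delta=\ell_X-S_X$, the loss that pooling causes on $X_V$. Since $\ell_X(\hat\alpha)\ge\ell_X(\hat h)$ and $S(\hat h)\ge S(\hat\alpha)$, we have, up to $O_*(1)$,
$$\Delta(\hat h)+\ell_Y(\hat\beta)-S_Y(\hat h)\ \le\ \log CVBF\ \le\ \Delta(\hat\alpha)+\ell_Y(\hat\beta)-S_Y(\hat\alpha).\tag{2}$$

Write $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$, so that $H^2\le\int|f_1-f_2|\le2H$. We also use
$$u^2/4\le u-\log(1+u)\le4\{1+|\log(1+u)|\}u^2,\tag{3}$$
where the first inequality holds for $-1<u\le1$ and the second for $u>-1$. The next lemma is standard; compare Wong and Shen (1995).

**Lemma 2.** *Let $\tilde f_h$ be any of the three KDEs, and let $\Lambda(h)=\sum_{X_V}\log(\tilde f_h/f)$.*

*(a) Simultaneously on $\mathcal H$, $\Lambda(h)\le-vH^2(f,\tilde f_h)+O_*(1)$.*

*(b) For nonrandom $h\in[m^{-4},1]$, $-\Lambda(h)\preceq1+vEH^2(f,\tilde f_h)$.*

*The same holds with $Y_V,g,w$ in place of $X_V,f,v$.*

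*Proof.* Condition on the training data. Then $Ee^{\Lambda/2}=(1-H^2/2)^v$, so Markov's inequality and a union bound give (a). The variable $U=(\tilde f_h/f)^{1/2}-1$ has mean $-H^2/2$ and second moment $H^2$. Hence $E|\sum U|\le1+vH^2$ and $E\sum U^2=vH^2$. Since $\Lambda=2\sum\log(1+U)$, (3) and Markov's inequality give (b). ∎

A subscript $h$ on a nonrandom density denotes convolution with $K_h$. By B2, $f(x+y)\le Cf(x)(1+|y|)^C$. Taylor's formula therefore gives $f_h/f=1+O(h^2)$, uniformly in $x$ and $h\le1$.

**Lemma 3.** *Let $\tilde f_h$ be any of the three KDEs. Suppose it uses $k$ observations whose average density $\bar f$ is at most $Cf$.*

*(a) For $h\le1$, $EH^2(f,\tilde f_h)\le C\{\sup|\bar f_h/f-1|^2+(kh)^{-\kappa}\}$.*

*(b) Suppose $\sup|\bar f/f-1|\ll b_k^2$. Then $\inf_hH^2(f,\tilde f_h)\succeq b_k^4$, and any random $h$ with $H^2(f,\tilde f_h)\preceq b_k^4$ satisfies $h\approx b_k$.*

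Lemmas 2(b) and 3(a) at $h=b$ give $-\ell_X(\hat\alpha)\preceq mb^4$. Lemmas 2(a) and 3(b) then yield
$$-\ell_X(\hat\alpha)\approx mb^4,\qquad\hat\alpha\approx b.\tag{4}$$
The same argument applies to the second sample, with the tail index of $g$. Thus $|\ell_Y(\hat\beta)|\ll n$ always. When $f=g$, we have $-\ell_Y(\hat\beta)\approx nb_s^4$ and $\hat\beta\approx b_s$.

**Lemma 4.** *In each of the following cases, $\hat h\approx b$ and $H^2(f,\hat f_{XY})\preceq b^4$ at $\hat h$:*

- *$f=g$;*
- *$n\preceq mb^4$, $q\ll b^2$ and $g/f$ is bounded;*
- *$n\preceq mb^4$ and $q\preceq b^4$.*

*Proof.* Lemma 3(a) gives $EH^2(f,\hat f_{XY})\preceq b^4$ at $h=b$. In the third case we apply it to $\hat f_X$ and use $H^2(\hat f_X,\hat f_{XY})\le2q$. Lemma 2(b), together with $S_Y=O_*(n)$ when $f\ne g$, now gives $-S(\hat h)\preceq mb^4$. Lemma 2(a) gives the Hellinger bound at $\hat h$. Lemma 3(b), again applied to $\hat f_X$ in the third case, gives $\hat h\approx b$. ∎

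We can therefore choose nonrandom $\delta_m\to0$ such that, with probability tending to 1,
$$\mathcal W=\mathcal H\cap[m^{-\delta_m}b,\ m^{\delta_m}b]$$
contains whichever of $\hat\alpha,\hat\beta,\hat h$ are $\approx b$.

### 3.3 The effect of pooling

Let $Z_1<\dots<Z_k$, with $k=r+s$, be the pooled training data. Let $J$ index the members of $Y_T$, and write $X_V=(V_1,\dots,V_v)$. Define
$$p_{ij}=\frac{K_h(V_i-Z_j)}{\sum_lK_h(V_i-Z_l)},\qquad\theta_i=\sum_{j\in J}p_{ij},\qquad\omega_j=\frac kv\sum_ip_{ij}-1 .$$
Thus $\omega_j$ measures how much more than average the validation data rely on $Z_j$, and $\sum_{j\le k}\omega_j=0$. At $V_i$ we have $\hat f_X/\hat f_{XY}=1+(q-\theta_i)/(1-q)$. Since $q\le1/2$, (3) gives
$$\Delta(h)=-\frac vr\sum_{j\in J}\omega_j-Q,\qquad\frac14\sum_i(\theta_i-q)^2\le Q\preceq\sum_i(\theta_i-q)^2.\tag{5}$$

The population version of $\omega_j$ is $\chi_h(Z_j)$, where $\chi_h=K_h*(f/f_h)-1=O(h^2)$ as $h\to0$. Put $\psi=f''/f$. Expanding $f(x+1)$ about $x$ shows that $|f'|\le Cf$, so $\int f\psi=0$. If $|f'''|\le Cf$, then $\psi$ is bounded and Lipschitz, and a further Taylor expansion gives, uniformly in $x$,
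$$\chi_h=-\tfrac12\sigma^2h^2\psi+O(h^3).\tag{6}$$

Errors will be measured by
$$\lambda=\min\{1,1/(rbf)\},\qquad\zeta=\begin{cases}0,&f=g,\\ \min\{1,q+qg/f\},&f\ne g,\end{cases}\qquad\rho=\lambda^{1/2}+\zeta .$$
By B2, $P\{f(X_1)\le t\}\le Ct^\kappa$. Integrating this bound over $t$ gives the last two statements of
$$P\{\lambda(X_1)>t\}\le Cb^4t^{-\kappa},\qquad\int f\lambda\le Cb^4,\qquad\int f\lambda^{1/2}\preceq b^4+b^{2/\kappa}\ll b^2.\tag{7}$$

**Lemma 5.** *The following hold simultaneously for $h\in\mathcal W$.*

*(a) $\hat f_{XY}/f_h=1+O_*(\rho)$ at all points of $X_V\cup Y_V$ where $\rho<1$.*

*(b) $\omega_j=\chi_h(Z_j)+O_*(\rho(Z_j))$ for all $j$.*

*(c) $Q\preceq mq\int(f+g)(\lambda+\zeta)$.*

Under the null hypothesis we also need cancellation among the $\omega_j$. Note that $mqb^4\asymp\Gamma(sb^4)^{1/2}$.

**Lemma 6.** *Let $f=g$. The following hold simultaneously for $h\in\mathcal W$.*

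*(a) $\sum_J\omega_j=O_*(\sqrt s\,b^2)$ and $\Delta(h)=O_*(\Gamma+mqb^4)$. If $w\succeq r$, the first bound also holds for the quantities $\omega_j'$ defined from $Y_V$ in place of $X_V$.*

*(b) If $sb^4\gg1$, then $-\Delta(h)\approx mqb^4$.*

*(c) If $sb^4\ll1$ and $|f'''|\le Cf$, then*
$$\Delta(h)=\frac{\sigma^2h^2v}{2r}\Big\{\sum_{j\le s}\psi(Y_j)+o_p(\sqrt s)\Big\}.$$

We use one fact about sampling. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). So Bernstein's inequality applies to a simple random sample $I$ from fixed numbers $A_j$. Writing a bar for the population average, we obtain, simultaneously for polynomially many arrays $A$,
$$\Sigma_I(A):=\sum_{j\in I}(A_j-\bar A)=O_*\Big(\big(|I|\,\overline{A^2}\big)^{1/2}+\max_j|A_j|\Big).\tag{8}$$

### 3.4 The null case

*Proof of Theorem 1.* Both $\hat\alpha$ and $\hat h$ lie in $\mathcal W$. By (2) and Lemma 2(a),
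$$\log CVBF\ge\Delta(\hat h)-O_*(nb_s^4).\tag{9}$$

At all validation points, $\log(\hat f_{XY}/f)=O_*(b^2+\lambda^{1/2})$ on $\mathcal W$. This follows from Lemma 5(a) where $\lambda\le m^{-\epsilon}$ and from the $O(\log^2m)$ bound elsewhere, since $\epsilon$ is arbitrary. Given the training data and the unordered pooled validation data, $Y_V$ is a simple random sample. So (7) and (8) give, on $\mathcal W$,
$$S_Y(h)=\frac w{v+w}S(h)+O_*(1+\sqrt n\,b^2).\tag{10}$$

*The case $s\ll r$.* We have $\Gamma\le mb^2r^{-1/2}\ll mb^4$. Hence (4) and Lemma 6(a) give $S_X(\hat\alpha)=O_*(mb^4)$. Solving (10) for $S_Y$ gives $S_Y(\hat\alpha)=O_*(1+nb^4)$. By (2),
$$\log CVBF\le\Delta(\hat\alpha)+\ell_Y(\hat\beta)+O_*(1+nb^4),\tag{11}$$
and here $1+nb^4\ll nb_s^4\approx-\ell_Y(\hat\beta)$.

If $sb^4\gg1$, then (9), (11) and Lemma 6(b) prove (a). If $sb^4\preceq1$ and $\Gamma\ll nb_s^4$, then $|\Delta|+mqb^4\preceq\Gamma\ll nb_s^4$, and (a) follows again.

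Under the hypotheses of (b), $s^{-1/2}\sum_{j\le s}\psi(Y_j)$ has a centered, nondegenerate normal limit. By Lemma 6(c), with probability tending to 1 the bounds (9) and (11) both have the sign of this sum. Both have size $\approx\Gamma$. This proves (b).

*The case $s\approx r$.* Now $sb^4\gg1$ and $\hat\beta\in\mathcal W$, and we must show that $-\log CVBF\approx mb^4$. One direction follows from (9). For the other, $\log x\le x-1$ and Lemma 6(a) give
$$\ell_Y(\hat\beta)-S_Y(\hat\beta)\le\frac ws\sum_J\omega_j'=O_*(nb^2/\sqrt s).$$
By (10), $S_X(\hat\alpha)+S_Y(\hat\beta)$ is within $O_*(1+\sqrt n\,b^2)$ of a weighted average of $S(\hat\alpha)$ and $S(\hat\beta)$. That average is at most $S(\hat h)$. Both error terms are $\ll mb^4$. So (1) bounds $\log CVBF$ above by $\Delta(\hat\alpha)$ plus a term $\ll mb^4$, and Lemma 6(b) finishes the proof. ∎

### 3.5 The alternative case

*Proof of Theorem 2(a).* Evaluate $\hat f_{XY}$ at $\hat h$. By (1) and Lemma 2(a),
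$$\log CVBF\ge\ell_X(\hat\alpha)-S_X(\hat h)+wH^2(g,\hat f_{XY})-o_p(n).\tag{12}$$
Apply (4), Lemma 2(a), the triangle inequality for $H$ and $v,w\ge n/2$ to obtain
$$\log CVBF\ge\tfrac n8H^2(f,g)-o_p(n)+\tfrac v2H^2(f,\hat f_{XY})-O_*(mb^4).\tag{13}$$
This proves (i).

For (ii) and (iii) we may now assume $n\preceq mb^4$. Then $q\ll b^2$ in case (ii), and $q\preceq b^4$ in case (iii). By Lemma 4, $\hat h\in\mathcal W$ and $H(g,\hat f_{XY})\to H(g,f)$ in probability. Since $\ell_X(\hat\alpha)-S_X(\hat h)\ge\Delta(\hat h)$, it suffices by (12) to show that $|\Delta|\ll n$ on $\mathcal W$. By (5), Lemma 5 and Markov's inequality,
$$\Delta(h)=-\frac vr\sum_{j\le s}\chi_h(Y_j)+O_*\Big(mq\int(f+g)\rho\Big).\tag{14}$$

In case (ii), (7) shows that the integral is $\ll b^2$, so $|\Delta|\preceq mqb^2\ll n$. In case (iii), $\rho\ll1$ on $[-m^\epsilon,m^\epsilon]$ for small $\epsilon$, and $f+g$ has mass $\ll1$ outside this interval. The integral is thus $\ll1$, and $|\Delta|\ll mq\preceq n$.

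For (iv), by (13) it suffices to show that $\inf_hH(f,\hat f_{XY})\ge cq^2$ with probability tending to 1. Let $\varphi$ denote characteristic functions and $\mu$ the standard normal law. The empirical characteristic function of the pooled training data is within $O_p(r^{-1/2})$ of its mean in $L^1(\mu)$. Uniformly in $h$, therefore,
$$2H(f,\hat f_{XY})\ge\int\big|\{\varphi_f+q(\varphi_g-\varphi_f)\}(\xi)\,\varphi_K(h\xi)-\varphi_f(\xi)\big|\,d\mu(\xi)-O_p(r^{-1/2}),$$
and $r^{-1/2}\ll q^2$.

Suppose the integral were $o(q^2)$ along a subsequence, for some nonrandom bandwidths $h$. Along a further subsequence the integrand is $o(q^2)$ for almost every $\xi$. This forces $h\to0$. Dividing by $\varphi_K(h\xi)$ gives, for almost every $\xi$,
$$q(\varphi_g-\varphi_f)(\xi)=\varphi_f(\xi)\{\tfrac12\sigma^2h^2\xi^2+c_4h^4\xi^4+O(h^6)\}+o(q^2),$$
where $c_4=\sigma^4/4-\int z^4K/24$. The identity $\int(1+|z|)^jK=e^{j+j^2/2}\Phi(1+j)/\Phi(1)$ gives $\sigma^2<56$ and $\int z^4K>10^5$, so $c_4\ne0$.

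A point with $\varphi_g\ne\varphi_f$ shows that $q=O(h^2)$, and a small nonzero $\xi$ shows that $h^2=O(q)$. Now divide by $\varphi_f(\xi)\xi^2$ at two small positive values of $\xi$ and subtract. The left side is a constant multiple of $q$, possibly zero, while the right side has exact order $q^2$. This contradicts $q\to0$. ∎

*Proof of Theorem 2(b).* Lemma 4 applies, and the integral in (14) is $\ll b^2$. By (6) and the law of large numbers, uniformly on $\mathcal W$,
$$\Delta(h)=\frac{\sigma^2h^2vs}{2r}\Big\{\int g\psi+o_p(1)\Big\}.$$
Thus $-\Delta\approx mqb^2$. The other terms of (2) are $O_*(n)$, and $n\ll mqb^2$. ∎

*Proof of Theorem 2(c).* It suffices to find $f\ne g$ and a nonrandom bandwidth $h_*$ at which $EH^2(f,\hat f_{XY})\ll b^4$. Lemma 2 and $S_Y=O_*(n)$ then give $|S(\hat h)|\ll mb^4$, and the result follows from (1) and (4). Let $f_*\propto(1+x^2)^{-\tau/2}$, so that $|f_*^{(j)}|\le C_jf_*/(1+|x|)^j$.

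If $q$ is constant, fix a small $h_*>0$ and put
$$f=K_{h_*}*f_*,\qquad g=\{f_*-(1-q)f\}/q .$$
Since $f/f_*=1+O(h_*^2)$, both are densities lying between $f_*/2$ and $2f_*$. By dominated convergence, $f/f_*\to1$ at infinity. Also $f''=K_{h_*}*f_*''=O(|x|^{-\tau-2})$. So both densities are regular. Characteristic functions show that $f\ne f_*$, and hence $f\ne g$. The pooled training data have average density $f_*$, so *the pooled KDE with the fixed bandwidth $h_*$ is unbiased for $f$*. Lemma 3(a) gives $EH^2\le Cr^{-\kappa}\ll b^4$.

If $b^2\ll q\ll b$, take $f=f_*$ and $g=f_*-c_0f_*''$, which is a regular density for small $c_0>0$. Let $h_*^2=2c_0q/\sigma^2$. The second-order terms in $K_{h_*}*(f-c_0qf'')$ cancel, leaving $f\{1+O(q^2)\}$. Lemma 3(a) gives $EH^2\le C\{q^4+(r\sqrt q)^{-\kappa}\}\ll b^4$. ∎

Three remarks complete this section.

- **R1.** The example with constant $q$ meets MHC's conditions on the densities and the kernel, and $r=s=\lfloor n/4\rfloor$ meets their conditions on the sizes. By Lemma 1, the failure also holds for the ratio of maximized likelihoods to which they reduce the problem. Their argument takes the pooled KDE to converge to the mixture of $f$ and $g$. That presupposes that its bandwidth tends to 0, which can fail under the alternative. Theorem 2(a)(i) confirms their conclusion when $n\approx m$.

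- **R2.** For pairs with $g/f$ bounded, the threshold under the alternative is $n\approx mb^2\min(q,b^2)$. Above it there is no failure. Below it there are failures when $q\ll b^2$, when $b^2\ll q\ll b$ and when $q$ is constant, but none when $q\to0$ and $q\gg b$. Except where a sufficient condition above applies, we do not settle ties between the exponents compared in the two theorems, or nonconstant $q$ that does not tend to 0.

- **R3.** MHC recommend the geometric mean of the CVBFs from several random splits. For a fixed number $B$ of splits, Theorems 1(a) and 2 carry over by a union bound. In Theorem 1(b), the splits are independent and identically distributed given the data. By Jensen's inequality, all of them favor the alternative with probability at least $2^{-B}-o(1)$. Averaging over $B$ splits therefore removes none of the inconsistencies.

## 4 Choice of training set size

The tail index is usually unknown, so one wants a rule that works for every $\tau$. The right condition concerns the training *fractions*.

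**Corollary.** *Assume B1. If $r/m\succeq s/n$, the CVBF is consistent for all $f$ and $g$ satisfying B2, whether equal or not. Conversely, if $r/m\ll s/n$ and either $q$ is constant or $q\ll1$, then $CVBF\to0$ in probability for some regular $f\ne g$.*

*Proof.* The condition $r/m\succeq s/n$ is equivalent to $n\succeq mq$, so Theorem 2(a)(iii) covers the alternative. It also gives $\Gamma\preceq nb^2/\sqrt s\ll nb_s^4$, so Theorem 1(a) covers the null.

Now let $n\ll mq$. The exponent of $b$ tends to 0 as $\tau\downarrow1$. If $q$ is constant, choose $\tau$ with $n\ll mb^4$ and use Theorem 2(c). If $q\ll1$, choose $\tau$ with $q\ll b^2$ and $n\ll mqb^2$. Then use Theorem 2(b) with $f=f_*$ and $g=f_*-c_0f_*''$, for which $\int gf''/f=-c_0\int(f'')^2/f<0$. ∎

For Cauchy tails, $b=r^{-1/9}$. Let $n=\lfloor m^\nu\rfloor$ with $0<\nu\le1$, and consider three rules.

1. **Equal fractions**, $r=\lfloor m/2\rfloor$ and $s=\lfloor n/2\rfloor$. The CVBF is consistent under both hypotheses for every $\nu$.

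2. **Equal sizes**, $r=s=\lfloor n/4\rfloor$. The CVBF is consistent under the null for every $\nu$. Under the alternative it is consistent if $\nu>9/13$, and it fails for some pair if $\nu<9/13$.

3. **Square roots**, $r=\lfloor\sqrt m\rfloor$ and $s=\lfloor\sqrt n\rfloor$. Let $f$ be standard Cauchy and let $g$ be centered Cauchy with scale $t$. From $\psi=6(1+x^2)^{-1}-8(1+x^2)^{-2}$ we find
$$\int g\psi=\frac6{1+t}-\frac{4(2+t)}{(1+t)^2}=\frac{2(t-1)}{(1+t)^2}.$$
For *every* $t<1$, the CVBF tends to $\infty$ if $\nu>7/9$ and to 0 if $\nu<7/9$. For $t=1$ it is consistent if $\nu>4/9$, and it favors the alternative with limiting probability $1/2$ if $\nu<4/9$.

MHC suggest half splits for moderate data sets and much smaller training sets for large ones. The corollary shows that, under B1 and B2, such a reduction preserves consistency if it is made in both samples in the same proportion.

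## 5 Discussion

The pooled model is trained on one mixture of $f$ and $g$ and judged on another. When the training fractions agree, the two mixtures coincide. When they differ, the larger validation set magnifies the small effect of the other sample on the smoothing bias. This effect is systematic under the alternative and random under the null, and Theorems 1 and 2 locate the sizes at which it takes over.

Our results concern exponents and do not say at what finite sample sizes the failures appear. We have not treated other kernels, or designs that give the smaller sample the larger training set.

## Appendix

We call a quantity *negligible* if it is smaller than every power of $1/m$. The definition of $K$ gives
$$K(z')\le e^{-(\log R)^2/2}K(z)\quad\text{if } 1+|z'|\ge R(1+|z|),\ R\ge1.\tag{15}$$
The factor is negligible when $R\gg1$.

**Proof of Lemma 3.** The variance of $\tilde f_h(x)$ is at most $K(0)\bar f_h(x)/(kh)$. Hence
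$$E\big(\tilde f_h^{1/2}-\bar f_h^{1/2}\big)^2\le\min\{2\bar f_h,\ K(0)/(kh)\}.$$
Part (a) follows because $\bar f_h\le Cf$, $\int\min(f,t)\le Ct^\kappa$ and $H(f,\bar f_h)\le\sup|\bar f_h/f-1|$.

For (b), fix $\xi\ne0$ with $\varphi_f(\xi)\ne0$. The characteristic function of $\tilde f_h$ at $\xi$ is $\varphi_K(h\xi)\{\varphi_f(\xi)+R\}$, where $R$ is free of $h$ and $|R|\ll b_k^2$. Also $1-\varphi_K(h\xi)\ge c\min(h^2,1)$. So for each $\delta>0$, $H^2\gg b_k^4$ simultaneously for $h\ge m^\delta b_k$.

For smaller bandwidths, suppose the heavier tail is on the right. Let $\eta=m^\delta b_k$, $d=m^\epsilon\eta$ and $t=(kd)^{1/\tau}$, where $|\delta|$ and $\epsilon>0$ are small. Cut $[t,2t]$ into cells of length $3d$, discarding any remainder. Each cell has $f$-mass $\asymp1/k$, and their number is $\asymp k(kd)^{-\kappa}\gg1$.

Each cell is free of training points with probability at least $c$, and these events are negatively correlated. By Chebyshev's inequality, a fixed positive fraction of the cells are empty with probability tending to 1. Their middle thirds have total $f$-mass $\asymp(kd)^{-\kappa}$. For every $h\le\eta$, their $\tilde f_h$-mass is at most $\int_{|z|>m^\epsilon}K$, which is negligible. Since $\epsilon$ is arbitrary,
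$$\inf_{h\le\eta}H^2(f,\tilde f_h)\succeq m^{-\delta\kappa}b_k^4 .$$
Taking $\delta<0$ completes the proof that $h\approx b_k$. Taking $\delta>0$ arbitrarily small gives the lower bound for all $h$. ∎

**Proof of Lemma 5.** All uses of Bernstein's inequality are combined with union bounds over polynomially many bandwidths, points or intervals. Parts (a) and (b) use only $r\preceq v\le m$ about the validation size.

*Step 1: pointwise bounds.* At all validation points, Bernstein's inequality gives
$$|\hat f_X-f_h|\preceq\Big(\frac f{rb}\Big)^{1/2}+\frac1{rb},\qquad q|\hat f_Y-g_h|\preceq\Big(\frac{qg}{rb}\Big)^{1/2}+\frac1{rb}.\tag{16}$$
Also $q|g_h-f_h|\le C\zeta f$ where $\zeta<1$. This proves (a).

We next show that
$$(\theta_i-q)^2\preceq(\theta_i+q)\,(\lambda+\zeta)(V_i).\tag{17}$$
Where $\lambda+\zeta\ge m^{-\epsilon}$, this holds up to a factor $m^\epsilon$, because $|\theta_i-q|\le\min(1,\theta_i+q)$. Elsewhere $\hat f_{XY}\asymp f$. Since $\theta_i=q\hat f_Y/\hat f_{XY}$, (16) gives $\theta_i+q\preceq q+\lambda+\zeta$. This proves (17) unless $f=g$ and $\lambda<q$. In that case (16) gives
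$$|\theta_i-q|=q(1-q)|\hat f_Y-\hat f_X|/\hat f_{XY}\preceq(q\lambda)^{1/2},$$
which again proves (17).

*Step 2: no training point carries much weight.* This counting step is in the spirit of Stone (1977). Let $F$ denote both the law and the distribution function of $X_1$. With probability tending to 1, every interval $I$ contains at least $rF(I)/2-C\log m$ points of $X_T$ and at most $2vF(I)+C\log m$ points of $X_V$. To see this, apply Bernstein's inequality to intervals whose ends are quantiles of order $l/m$.

Since $K$ decreases in $|z|$, $1/p_{ij}$ is at least 1 plus the number of training points between $V_i$ and $Z_j$. Hence
$$p_{ij}\preceq\frac1{1+r|F(V_i)-F(Z_j)|},\qquad\sum_ip_{ij}\preceq\frac vr.\tag{18}$$
The second bound follows by summing the first over blocks of mass $1/r$. In particular, $\omega_j=O_*(1)$.

*Step 3: locality.* Call $x$ *near* $Z_j$ if $|x-Z_j|\le(1+|Z_j|)/2$, and *far* otherwise. At near points, $f,g,\lambda,\zeta$ are within constant factors of their values at $Z_j$. We claim that
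$$\sum_{i:\,V_i\text{ far}}p_{ij}\preceq\frac vr\lambda(Z_j).\tag{19}$$

For far $V_i$ we have $|F(V_i)-F(Z_j)|\ge cf(Z_j)$, so $p_{ij}\preceq\lambda(Z_j)$ by (18). We also have $|V_i-Z_j|\ge(1+|V_i|)/3$. Fix $\delta>0$. If some training point is within $m^{-\delta}(1+|V_i|)$ of $V_i$, then $p_{ij}$ is negligible by (15). If there is no such point, Step 2 gives
$$\min\{F(V_i),1-F(V_i)\}\asymp(1+|V_i|)f(V_i)\preceq m^\delta/r .$$
Only $O_*(m^\delta v/r)$ validation points are of this kind. As $\delta$ is arbitrary, (19) follows.

*Step 4: conclusion.* If $\rho(Z_j)>m^{-\epsilon}$, Step 2 gives (b) up to a factor $m^\epsilon$. Otherwise (a) and (19) give
$$1+\omega_j=\{1+O_*(\rho(Z_j))\}\,\frac1v\sum_{i:\,V_i\text{ near}}\frac{K_h(V_i-Z_j)}{f_h(V_i)}+O_*(\lambda(Z_j)).$$
Given $Z_j$, the average is over $v$ independent terms in $[0,C/(hf(Z_j))]$, with far points contributing 0. Its mean differs negligibly from $1+\chi_h(Z_j)$. By Bernstein's inequality, its deviation from the mean is $O_*(\lambda^{1/2}(Z_j))$. This proves (b).

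Finally, sum (17) over $i$, write $\theta_i=\sum_Jp_{ij}$, and use (18) for near points and (19) for far points. This gives
$$Q\preceq\frac vr\sum_{j\in J}(\lambda+\zeta)(Z_j)+q\sum_i(\lambda+\zeta)(V_i).$$
The right side is free of $h$, so Markov's inequality gives (c). ∎

**Proof of Lemma 6.** Given $Z_1,\dots,Z_k$ and the validation data, the $\omega_j$ are fixed and $J$ is a simple random sample. Since $\bar\omega=0$, we have $\sum_J\omega_j=\Sigma_J(\omega)$. Lemma 5(c) and (7) give $Q\preceq mqb^4$.

*Parts (a) and (c).* Lemma 5(b) and (7) give $\overline{\omega^2}\preceq b^4$ and $\max|\omega_j|\preceq1$. If $sb^4\succeq1$, (8) then gives $\Sigma_J(\omega)=O_*(\sqrt s\,b^2)$.

Suppose instead that $sb^4\ll1$. Put $\lambda_*=m^\epsilon(sb^4)^{1/\kappa}$, with $\epsilon$ so small that $\lambda_*\ll sb^4$. This is possible because $\kappa<1$. Write $\omega_j-\chi_h(Z_j)=A_j+A_j'$, where $A_j$ vanishes if $\lambda(Z_j)>\lambda_*$ and $A_j'$ vanishes otherwise. By (7),
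$$s\int_{\lambda\le\lambda_*}f\lambda\le Csb^4\lambda_*^{1-\kappa}\le C\lambda_* ,$$
so Lemma 5(b) and (8) give $\Sigma_J(A)=O_*(\lambda_*^{1/2})$.

The probability that $\lambda(Z_j)>\lambda_*$ for some $j\in J$ is at most $Cm^{-\epsilon\kappa}$. Outside this event,
$$|\Sigma_J(A')|=s\,|\overline{A'}|\preceq s\int_{\lambda>\lambda_*}f\lambda^{1/2}\preceq sb^4(1+\lambda_*^{1/2-\kappa})\le sb^4+\lambda_*^{1/2}.$$
Both bounds are $\ll(sb^4)^{1/2}$. Writing $\chi_h$ for the array $\chi_h(Z_j)$, we conclude that
$$|\Sigma_J(\omega)-\Sigma_J(\chi_h)|\ll\sqrt s\,b^2.\tag{20}$$
By (8), $\Sigma_J(\chi_h)=O_*(\sqrt s\,b^2)$. With (5), this completes (a). The argument for $\omega'$ is identical.

For (c), (6) and (8) give
$$\Sigma_J(\chi_h)=-\tfrac12\sigma^2h^2\Sigma_J(\psi)+O_*(\sqrt s\,b^3).$$
Here $s\ll r$, so the centering term in $\Sigma_J(\psi)$ is $s\bar\psi=O_p(s/\sqrt r)=o_p(\sqrt s)$. Also $Q\preceq mqb^4\ll\Gamma$. Now (5) and (20) give (c).

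*Part (b).* Here $\Gamma\ll mqb^4$, so by (5) and (a) it remains to show that $Q\succeq mqb^4$. Apply the cell construction of Lemma 3 to $X_T$, with $\eta=m^{\delta_m}b$ and $d=m^\epsilon\eta$. It yields $\approx m^{-\epsilon\kappa}rb^4$ cells free of $X_T$.

Given $X_T$, the middle third of each such cell meets $Y_T$ with probability $\asymp s/r$, and these events are negatively correlated. For small $\epsilon$, Chebyshev's inequality shows that $\approx m^{-\epsilon\kappa}sb^4\gg1$ of the middle thirds meet $Y_T$. Choose one point $y\in Y_T$ in each.

The intervals $[y,y+\eta]$ are disjoint, and each has $f$-mass $\asymp m^{-\epsilon}/r$. By binomial concentration, they contain $\succeq m^{-2\epsilon}mqb^4$ points of $X_V$ in total. Each such point $V_i$ is within $\eta$ of $Y_T$ and at least $d/2$ from $X_T$. By (15), $\theta_i\ge3/4$ for every $h\in\mathcal W$, so $\theta_i-q\ge1/4$. The lower bound in (5) finishes the proof, since $\epsilon$ is arbitrary. ∎
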